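# Forging Communities from Pure Noise by Node Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-robust algorithms for community detection search for a large principal submatrix that looks like a genuine instance. We ask whether pure noise already contains such a submatrix, with the correct *distribution*.

For $\mathbb Z_2$ synchronization at signal strength $1+\delta$, we show that it does. Deleting a $(1+o(1))\delta^2$ fraction of the rows and columns of a GOE matrix can leave a matrix at vanishing total variation distance from a genuine instance, and the leading constant is optimal. Equivalently, an adversary who controls a random set of $(1+o(1))\delta^2n$ nodes can turn a supercritical instance into pure noise. For large signal strength $\sigma$, the largest fraction of nodes that can be kept is $(2e+o(1))e^{-\sigma^2/4}$.

The proof moves the outlier eigenvalue into the bulk of the spectrum, uses a conditional second moment to show that the labels are then hidden, and removes the remaining discrepancy by rejection sampling.

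## 1 Introduction

$\mathbb Z_2$ synchronization is the Gaussian counterpart of the two-community stochastic block model. Write $\mathrm{GOE}(n)$ for a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

**Definition 1.1 ($\mathbb Z_2$ synchronization).** $\mathbb Z_2(m,\sigma)$ is the law of $\frac{\sigma}{\sqrt m}x^*x^{*\top}+\mathrm{GOE}(m)$, where $x^*$ is uniform in $\{\pm1\}^m$.

Weak recovery, meaning $\mathbb E\langle\hat x,x^*\rangle^2\ge\Omega(m^2)$, is possible exactly when $\sigma>1$. Ding, d'Orsi, Hua and Steurer [DdHS23] proved that this threshold survives when an adversary rewrites a small constant fraction $\mu$ of the rows and columns. Their algorithm looks for a principal submatrix on $(1-\mu)n$ nodes with bounded spectral norm and a large SDP value (the *push-out effect*).

A search over exponentially many submatrices may find push-out where nothing was planted. One could respond by checking more properties of the submatrix. This leads to our question: *when does pure noise contain a submatrix that passes every possible check?*

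**Definition 1.2 (Embedding).** For sequences of random symmetric matrices, write $A\preceq_{\rm sub}G$ if they can be coupled so that $A$ is a principal submatrix of $G$ with probability $1-o(1)$.

**Definition 1.3 (Forging fraction).**
$$\mu^*(\sigma)=\inf\{\mu\in(0,1]:\ \mathbb Z_2(\lfloor(1-\mu)n\rfloor,\sigma)\preceq_{\rm sub}\mathrm{GOE}(n)\}.$$

The forger changes no entry and only decides which nodes to report. It is not obvious that $\mu^*(\sigma)<1$ for any $\sigma>1$: the forger has $n$ bits of freedom and must match the joint law of $\Theta(n^2)$ entries.

### 1.1 Results

Our main result determines the forging fraction near the threshold.

**Theorem 1.4.** We have $\mu^*(\sigma)=0$ for $\sigma\le1$, and $\mu^*(\sigma)\ge\big(\frac{\sigma^2-1}{\sigma^2+1}\big)^2$ for $\sigma>1$. As $\delta\downarrow0$,
$$\mu^*(1+\delta)=(1+o(1))\,\delta^2 .$$

The lower bound uses only the top eigenvalue. So, to leading order, as soon as eigenvalue interlacing permits a forgery, there is one that no test can detect, whatever its running time. We also determine the other end of the curve.

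**Theorem 1.5 (Proved in Appendices B and C).** We have $\mu^*(\sigma)<1$ for every $\sigma$. As $\sigma\to\infty$,
$$1-\mu^*(\sigma)=(2e+o(1))\,e^{-\sigma^2/4}.$$

Read backwards, an embedding is an attack in the corruption model of [DdHS23].

**Corollary 1.6 (Proved in Appendix D).** Fix $\varepsilon\in(0,1)$, let $\delta>0$ be small enough, and put $\mu=(1+\varepsilon)\delta^2$. An adversary sees $x^*$ and $A^0\sim\mathbb Z_2(n,1+\delta)$, and may rewrite the rows and columns in a uniformly random set of $\mu n$ nodes.

1. It can bring the matrix within total variation distance $o(1)$ of $\mathrm{GOE}(n)$. This is impossible for $\mu=(1-\varepsilon)\delta^2$.
2. It can, in polynomial time, make weak recovery information-theoretically impossible.

The impossibility argument of [DdHS23], stated there for the block model, uses $\Theta(\delta)n$ nodes.

We do not determine $\mu^*$ at intermediate $\sigma$, and our rule for selecting the submatrix is not efficient. Taking signs of entries embeds dense block models in $G(n,1/2)$ as induced subgraphs. This loses a constant factor in signal strength, so the graph analogue of Theorem 1.4 remains open.

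## 2 Related previous work

**Robust recovery.** The push-out effect is due to [MS16]. Node-robust algorithms appear in [LM22, DdHS23, DHL+25], and edge-robust algorithms at the Kesten–Stigum threshold in [MRW24, HHM+26]. These works show that some constant fraction of corruptions can be tolerated. To our knowledge, the embedding question has not been considered.

**Quiet planting.** Planted and null models are often contiguous below the threshold [AC08, PWBM18]. Spectral planting [BKW20, BBK+21] uses negatively spiked Gaussian vectors to conceal a structure from efficient algorithms, and we borrow this device. In our setting the planted block is prescribed and supercritical, and the concealment is statistical.

**Conditional second moments.** Conditioning on the noise was used for sparse spikes in [PWB20]; see also [BMV+18]. Appendix C follows that method, and the exponent $\sigma^2/4$ reflects the known sparse PCA threshold. Conditioning on an auxiliary vector computed from the matrix is in the spirit of [Bol18].

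**Principal minors.** Extreme eigenvalues of small principal minors are studied in [CJL19, FTWY22]. We prescribe the whole law of a minor of linear size.

## 3 Techniques

We start from a genuine instance on a set $S$ of $(1-\mu)n$ nodes and add a set $T$ of $\mu n$ nodes. Matrices are scaled so that the bulk spectrum of the large matrix ends at $2$.

**Moving the outlier into the bulk.** Padding with independent noise leaves a spike of strength $\sigma\sqrt{1-\mu}$, so it requires $\mu$ of about $2\delta$. However, the outlier of the genuine block lies near $2+\delta^2-\mu$, which is inside the bulk once $\mu>\delta^2$. It stays there if the new rows are orthogonal to its eigenvector.

Exact orthogonality would create an eigenvector vanishing on $T$, which reveals $T$. We instead make the new rows nearly orthogonal to a noisy version $u$ of the eigenvector. Then $u$ spreads over about $\delta^3n$ eigenvectors of the large matrix.

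**Comparing two explanations.** We show that two samples from the posterior are nearly orthogonal. Because $u$ is spread out, an overlap $R$ between them costs about $\delta^3\|R\|^2n$ in the exponent.

Their sparsity works against us, and a loss of order $\mu n$ would be fatal. The key point is that only the nodes missing from *both* explanations contribute (Lemma 5.7). There are about $\mu^2n\asymp\delta^4n$ of these.

**From hidden labels to an exact law.** The padded matrix is still not close to GOE; for example, its trace is biased. But each row, given the earlier rows, has likelihood ratio at most $1+o(1)$ outside an event of probability $o(1/n)$. Rejection sampling can therefore extract almost all of the padded matrix from true noise while discarding few nodes.

## 4 Preliminaries and Notations

**Asymptotics.** All parameters are fixed as $n\to\infty$, and we treat quantities such as $\mu n$ as integers. In the following conventions, $c>0$ is some constant independent of $n$.

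- An event is *negligible* if its probability is at most $\exp(-n^c)$.
- $a\approx b$ means $|a-b|\le n^{-c}$.
- $a\lessapprox b$ means $a\le b\exp(n^{1-c})$.

The notation $\tilde O$ hides powers of $\log n$.

**Random matrices.** Let $Q$ be the law of $\mathrm{GOE}(n)/\sqrt n$, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. We write $M_S$ for a principal submatrix. The next fact follows from the semicircle law with a polynomial rate, Gaussian concentration and rotation invariance [Bai93, AGZ10].

**Fact 4.1.** Let $X\sim Q$ and $\kappa>0$. Let $f$ be Lipschitz near $[-2,2]$, and let $a,b$ be fixed vectors of bounded norm. Outside a negligible event, $\|X\|\le2+\kappa$, the spectral distribution of $X$ is at Wasserstein distance $\approx0$ from $\mathrm{sc}$, and $a^\top f(X)b\approx\langle a,b\rangle\int f\,d\mathrm{sc}$.

The generating functions of the Chebyshev polynomials give the following identities.

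**Fact 4.2.** For complex $a,b$ with $|a|,|b|<1$,
$$\int\log|1-at+a^2|\,d\mathrm{sc}(t)=\frac{\operatorname{Re}a^2}2,\qquad\int\frac{d\mathrm{sc}(t)}{(1-at+a^2)(1-bt+b^2)}=\frac1{1-ab}.$$

**Tame weights.** Call a function $J$ on symmetric matrices *tame* if it is $O(1)$-Lipschitz in nuclear norm. Under $Q$, possibly conditioned on linear constraints, a tame $J$ is an $O(1)$-Lipschitz function of standard Gaussians. Hence $\mathbb Ee^{2J}\le O(1)(\mathbb Ee^J)^2$. By Cauchy–Schwarz, reweighting by $e^J$ preserves negligible events.

**Random subsets.** For independent uniform $k$-subsets $U,U'$ of $[n]$ and $y\ge1$, Hoeffding's comparison with sampling with replacement [Hoe63] gives
$$\mathbb E\,y^{|U\cap U'|}\le\big(1+\tfrac kn(y-1)\big)^k.\tag{4.1}$$

**Definition 4.3 (Hidden vector).** A random vector $y$ is *hidden* given $B$ if $\langle y,\phi(B)\rangle\approx0$ outside a negligible event, uniformly over randomized maps $\phi$ into the unit ball.

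This property survives conditioning on an event of probability at least $1/2$. It also survives a negligible change in total variation.

**Lemma 4.4.** Let $(B,\xi)$ have density $F$ with respect to $Q\otimes\pi$. Let $y=y(\xi)$ be a unit vector, and let $\mathcal T$ be an event with negligible complement. Suppose that for some $c>0$,
$$\int F(B,\xi)F(B,\xi')\,\mathbf 1\{(B,\xi),(B,\xi')\in\mathcal T,\ |\langle y,y'\rangle|>n^{-c}\}\,dQ\,d\pi\,d\pi\le e^{-n^c}.\tag{4.2}$$
Then $y$ is hidden given $B$.

*Proof.* Let $L=\int F\,d\pi$. The matrix $B$ and two independent posterior samples have joint density $F(B,\xi)F(B,\xi')/L(B)$. The event $L(B)<e^{-n^c/2}$ has probability at most $e^{-n^c/2}$. So $\mathcal E=\{|\langle y,y'\rangle|>n^{-c}\}$ is negligible.

Given $B$ and $\phi$, let $p$ be the probability that $\langle y,\phi\rangle>\sqrt2\,n^{-c/2}$. The mean of $y$ conditioned on this event has squared norm at least $2n^{-c}$. Computing that squared norm with two samples gives
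$$2n^{-c}p^2\le n^{-c}p^2+\mathbb P(\mathcal E\mid B).$$
Thus $\mathbb Ep$ is negligible. The same argument applies to $-\phi$. ∎

## 5 Hiding the labels near the threshold

Fix $\varepsilon\in(0,1)$ and suppose $(1+2\varepsilon)\delta^2\le\mu\le4\delta^2$. Define
$$\alpha=1-\mu,\quad\theta=\sqrt\alpha(1+\delta),\quad s=\varepsilon\delta,\quad\zeta=\frac\theta{1-s},\quad\tau=\frac\alpha\zeta,$$
$$z=\zeta+\tau,\quad\rho=\theta+\tau,\quad q=1-\frac\tau\theta .$$
Then $z>2\sqrt\alpha$, $\theta\tau=\alpha(1-s)$ and $(1-q)\zeta^2=\alpha/(1-s)$.

In this section, $\asymp$ and the constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. For small $\delta$, Taylor expansion gives
$$q\asymp1-\tau\asymp\delta,\qquad\Delta:=2-\rho-s=\mu-(1+\varepsilon)\delta^2+O(\delta^3)\asymp\delta^2.\tag{5.1}$$

Our main technical theorem concerns the following construction.

> **Algorithm 5.1 (Padding).**
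> 1. Choose a uniform set $S$ of size $\alpha n$, and let $T=[n]\setminus S$. Choose $x$ uniformly in $\{\pm(\alpha n)^{-1/2}\}^S$ and $W_S\sim\mathrm{GOE}(\alpha n)/\sqrt n$.
> 2. Draw $g\sim N(0,I_S/n)$. Put $h=\sqrt q\,\zeta x+\sqrt{s/(1-s)}\,g$, $\ u=(z-W_S)^{-1}h$ and $\hat u=u/\|u\|$.
> 3. Draw the rows of the $T\times S$ block of $W$ independently from $N\big(0,(I_S-(1-s)\hat u\hat u^\top)/n\big)$. Draw $W_T\sim\mathrm{GOE}(\mu n)/\sqrt n$.
> 4. Extend $x$ and $u$ by zeros, and output $B=\theta xx^\top+W$.

By construction, $\sqrt nB_S\sim\mathbb Z_2(\alpha n,1+\delta)$, independently of $S$.

**Theorem 5.2.** If $\delta\le\delta_0(\varepsilon)$, then $x$ and $\hat u$ are hidden given $B$.

### 5.1 Proof of correctness

Lemmas 5.3 and 5.4 describe a typical output. Lemmas 5.5 and 5.6 bound the probability that noise admits two overlapping explanations, and Lemma 5.7 counts such pairs.

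Let $\xi=(x,u)$. Under the reference law $\pi$, the vector $x$ is as above and $u\sim N\big(\sqrt q\,x,(1-q)I_S/(\alpha n)\big)$. Let $F$ be the density of $(B,\xi)$ with respect to $Q\otimes\pi$, and put
$$I_0=\tfrac14(\rho^2+\tau^2)+\tfrac12(s-1-\log s).$$

**Lemma 5.3.** Outside a negligible event, $F\lessapprox e^{nI_0}$ and
$$\begin{gathered}\|u\|^2\approx1,\quad\langle x,u\rangle\approx\sqrt q,\quad x^\top Wu\approx\sqrt q\,\tau,\quad u^\top Wu\approx2\tau,\\ \|(Wu)_S\|^2\approx\alpha+3\tau^2,\quad\|(Wu)_T\|^2\approx\mu s,\end{gathered}\tag{5.2}$$
$$x^\top Bx\approx\theta,\quad x^\top Bu\approx\sqrt q\,\rho,\quad u^\top Bu\approx\rho,\quad\|Bu\|^2\approx\rho^2+s.\tag{5.3}$$

*Proof.* The vector $h$ is independent of $W_S$, with $\|h\|^2\approx\zeta^2-\alpha$ and $\langle h,x\rangle\approx\sqrt q\,\zeta$. Apply Fact 4.2 with $a=\sqrt\alpha/\zeta$. The semicircle averages of $(z-\sqrt\alpha t)^{-1}$, $(z-\sqrt\alpha t)^{-2}$ and $\log(z-\sqrt\alpha t)$ are, respectively,
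$$\frac1\zeta,\qquad\frac1{\zeta^2-\alpha},\qquad\log\zeta+\frac{\alpha}{2\zeta^2}.$$
Fact 4.1, the identity $W_Su=zu-h$ and step 3 now give (5.2). Together with $x^\top Wx\approx0$, this gives (5.3).

Given $x$, the density of $(B,u)$ with respect to $Q$ times Lebesgue measure on $\mathbb R^S$ is
$$e^{\frac{n\theta}2x^\top Bx-\frac{n\theta^2}4}\cdot|\det(z-W_S)|\Big(\frac{(1-s)n}{2\pi s}\Big)^{\frac{\alpha n}2}e^{-\frac n2\|g\|^2}\cdot s^{-\frac{\mu n}2}e^{-\frac{n(1-s)}{2s}\|(W\hat u)_T\|^2}.\tag{5.4}$$
Up to a factor $\exp(O(n^{1-c}))$, the reference density of a typical $u$ is $\big(\alpha n/(2\pi e(1-q))\big)^{\alpha n/2}$. Substituting the typical values, including $\|g\|^2\approx\alpha$, we get
$$\tfrac1n\log F\approx\tfrac{\theta^2}4+\tfrac{\tau^2}2-\tfrac12\log s-\tfrac{\mu(1-s)}2=I_0.\qquad∎$$

**Lemma 5.4.** Let $v=W\hat u$ and $\omega=(x,u,v)$. After a negligible change in total variation, the law of $W$ given $\omega$ is $Q(\,\cdot\mid W\hat u=v)$ reweighted by $e^J$, for a tame $J$ depending on $S$.

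Moreover, for every $\kappa>0$, the following holds outside a negligible event: $\|B\|=O(1)$, $\lambda_{\max}(B)\le2+\kappa$, and the spectral distribution of $B$ is at distance $\approx0$ from $\mathrm{sc}$.

*Proof.* The first factor in (5.4) only changes the variable from $B$ to $W$. Apart from the determinant, the other factors are functions of $\omega$. So the conditional law of $W$ is $Q_\omega:=Q(\,\cdot\mid W\hat u=v)$ reweighted by $|\det(z-W_S)|$.

Fix $\omega$ satisfying (5.2). Under $Q_\omega$, the compression of $W$ to $\hat u^\perp$ is an unconditioned GOE matrix. By Fact 4.1, the Schur complement of $z-W_S$ at $\hat u$ is
$$\approx z-2\tau-\frac{\alpha-\tau^2}\zeta=\frac{(\zeta-\tau)^2}{\zeta}>0 .$$
By continuity, the limiting value stays positive when $z$ is replaced by some fixed $z'\in(2\sqrt\alpha,z)$. Hence the event $\lambda_{\max}(W_S)>z'$ is negligible under $Q_\omega$.

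Put $J(W)=\sum_i\log\big(z-\min(\lambda_i(W_S),z')\big)$, which is tame by Lidskii's inequality. The weights $e^J$ and $|\det(z-W_S)|$ agree unless $\lambda_{\max}(W_S)>z'$. That event is negligible under the tame reweighting. It is also negligible under the true law, where $W_S$ is GOE. This proves the first claim.

It suffices to prove the spectral claims under $Q_\omega$. There $B$ differs from a sample of $Q$ by a matrix of bounded rank and norm, so only $\lambda_{\max}(B)$ needs an argument.

Let $x_\perp$ and $b$ be the projections of $x$ and $B\hat u$ onto $\hat u^\perp$. By (5.2),
$$\theta\|x_\perp\|^2\approx\tau<1,\qquad\|b\|^2\approx s,\qquad\langle b,x_\perp\rangle\approx0.$$
The compression $B_\perp$ of $B$ to $\hat u^\perp$ is a GOE matrix plus $\theta x_\perp x_\perp^\top$. Since $\int(2+\kappa-t)^{-1}d\mathrm{sc}<1$, Fact 4.1 and the Sherman–Morrison formula give $2+\kappa-B_\perp\succ0$ and $b^\top(2+\kappa-B_\perp)^{-1}b<s$. Finally, $s<2-\rho$ by (5.1), so the Schur complement of $2+\kappa-B$ at $\hat u$ is positive. ∎

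We encode (5.3) by two polynomials:
$$K_1(t)=\frac{(t-\rho)^2-st(t-\rho)+s^2}{s},\qquad K_2(t)=1-\tau t+\tau^2 .$$

**Lemma 5.5.** We have $\int K_i^{-1}d\mathrm{sc}=1$ for $i=1,2$, and $\int\log(K_1K_2)\,d\mathrm{sc}=2I_0$. For $\ell=2-t\ge0$,
$$K_1(t)\asymp(\delta^2+\ell)^2/\delta,\qquad K_2(t)\asymp\delta^2+\ell .$$

*Proof.* We can factor $sK_1=(1-at+a^2)(1-bt+b^2)$ with $a+b=\rho$ and $ab=1-s$. Since $0<\rho<2-s$, we have $|a|,|b|<1$. Fact 4.2 gives the integrals.

Next,
$$K_2=(1-\tau)^2+\tau\ell,\qquad sK_1=(\Delta-\ell)^2+s^2\ell+s\ell(\Delta-\ell).$$
In $sK_1$, the last term is in absolute value at most half the sum of the other two. This follows from AM–GM when $\ell\le1$, and from the smallness of $s$ when $\ell>1$. By (5.1), $(\Delta-\ell)^2+s^2\ell\asymp(\delta^2+\ell)^2$. ∎

Fix $\kappa>0$ such that $K_1,K_2>0$ on $(-\infty,2+\kappa]$. Let $\mathcal G$ be the spectral event of Lemma 5.4, and let $\mathcal T$ be its intersection with the event of Lemma 5.3.

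Let $w$ be the unit vector along the component of $u$ orthogonal to $x$. Define the orthonormal frame $E=(e_1,e_2)$ by
$$e_1=\sqrt q\,x+\sqrt{1-q}\,w,\qquad e_2=\sqrt{1-q}\,x-\sqrt q\,w.$$
On $\mathcal T$ we have $\|e_1-u\|\approx0$, and (5.3) gives $e_2^\top Be_2\approx\tau$. Therefore $\mathcal T$ implies
$$B\in\mathcal G,\qquad e_1^\top K_1(B)e_1\approx1,\qquad e_2^\top K_2(B)e_2\approx1.\tag{5.5}$$

For two explanations $\xi,\xi'$, write
$$R=E^\top E',\qquad r=\langle x,x'\rangle,\qquad D=\det(I-R^\top R).$$
Thus $D$ is the Gram determinant of $(x,w,x',w')$.

**Lemma 5.6 (Cost of overlap).** Fix $\xi,\xi'$ with $D>0$. Then
$$Q\big((5.5)\text{ holds for both }\xi\text{ and }\xi'\big)\lessapprox D^{-n/2}e^{-n(2I_0+\Lambda)},$$
where
$$\Lambda=c_\varepsilon\max\Big\{|r|^3,\ \ \delta^3\|R\|^2,\ \ \delta^{3/4}\,\mathbf 1\{\|R\|\ge1-\delta^{4/5}\}\Big\}.$$

*Proof.* Take unit vectors $a,b\in\mathbb R^2$ and $\lambda\in[0,1]$. On pairs $(X,X')$ of $n\times2$ matrices, define
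$$\mathcal Q(X,X')=\sum_{i=1}^2\big(X_i^\top K_i(B)X_i+X_i'^\top K_i(B)X_i'\big)+\lambda\|Xa-X'b\|^2 .$$
The event in question implies $\mathcal Q(E,E')\approx M:=4+2\lambda(1-a^\top Rb)$.

Let $\Gamma$ be the Gram matrix of $(E,E')$. By rotation invariance, we may fix $B\in\mathcal G$ and replace $(E,E')$ by $U\Gamma^{1/2}$, where $U$ is a uniform orthonormal $4$-frame.

Realize $U$ as the polar factor of an $n\times4$ matrix $Z$ with i.i.d. $N(0,1/n)$ entries. The event $\|Z^\top Z-I\|\le n^{-1/4}$ is independent of $U$ and has probability at least $1/2$. On it, $\mathcal Q(Z\Gamma^{1/2})\approx\mathcal Q(U\Gamma^{1/2})$, and the density of $Z$ is $\lessapprox(n/2\pi e)^{2n}$. So the probability is
$$\lessapprox\Big(\frac n{2\pi e}\Big)^{2n}\int e^{\frac n2(M-\mathcal Q(Z\Gamma^{1/2}))}dZ=e^{n\lambda(1-a^\top Rb)}D^{-n/2}(\det\mathcal Q)^{-1/2}.$$

Put $\Sigma_a=a_1^2/K_1+a_2^2/K_2$ and $\Sigma=\Sigma_a+\Sigma_b$. Then $\det\mathcal Q$ is the product of $K_1^2K_2^2(1+\lambda\Sigma)$ over the eigenvalues of $B$. By Lemma 5.5, the claimed bound holds with $\Lambda$ replaced by
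$$\Lambda'=\tfrac12\int\log(1+\lambda\Sigma)\,d\mathrm{sc}-\lambda(1-a^\top Rb).$$
Since $\int\Sigma\,d\mathrm{sc}=2$, we also have
$$\Lambda'\ge\lambda\,a^\top Rb-\int\min(\lambda\Sigma,\lambda^2\Sigma^2)\,d\mathrm{sc}.$$

We make three choices, using that the density of $\mathrm{sc}$ is of order $\sqrt\ell$ near the upper edge.

- Take $a=(\sqrt q,\sqrt{1-q})$ and $b=\pm a$, so that $a^\top Rb=|r|$. Since $q\asymp\delta$, we have $\Sigma\le C_\varepsilon/\ell$. Hence $\Lambda'\ge\lambda|r|-C_\varepsilon\lambda^{3/2}$. Optimizing $\lambda$ gives $c_\varepsilon|r|^3$.
- Take $a,b$ to be top singular vectors of $R$. Since $\int\Sigma^2d\mathrm{sc}\le C_\varepsilon\delta^{-3}$, optimizing $\lambda$ gives $c_\varepsilon\delta^3\|R\|^2$.
- Take the same vectors and $\lambda=1$. We have $\Sigma\ge c_\varepsilon$ on $\{\ell\le\sqrt\delta\}$, a set of mass $\asymp\delta^{3/4}$. Hence $\Lambda'\ge c_\varepsilon\delta^{3/4}-(1-\|R\|)$. ∎

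The next lemma cancels the factor $D^{-n/2}$, except for the coordinates in $T\cap T'$.

**Lemma 5.7 (Counting pairs).** Let $\Gamma$ be a possible Gram matrix of $(x,w,x',w')$ with $|r|\le1/2$ and $D\ge\delta^{20}$. Under $\pi\otimes\pi$, given $S$ and $S'$, the probability that the Gram matrix is $\approx\Gamma$ is
$$\lessapprox D^{|S\cup S'|/2}e^{2nr^4}.$$

*Proof.* Let $|S\cap S'|=\beta n$ and $\nu=\alpha-\beta$. Condition on $x,x'$ with $\langle x,x'\rangle\approx r$.

Under $\pi$, the vector $w$ is uniform on the unit sphere of $\mathbb R^S\cap x^\perp$. As in the previous proof, at the cost of a constant factor we may replace $w,w'$ by Gaussian vectors on $S,S'$ with entries of variance $1/(\alpha n)$.

Put $Y_i=\sqrt{\alpha n}\,(x_i,w_i,x_i',w_i')$. On the event in question, $\frac1n\sum_iY_i^\top\Gamma^{-1}Y_i\approx4\alpha$, and the $2\alpha n$ Gaussian coordinates have density $\lessapprox(2\pi e)^{-\alpha n}$. So the conditional probability is
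$$\lessapprox(2\pi e)^{-\alpha n}e^{2\alpha n}\prod_{i\in S\cup S'}\int e^{-\frac12Y_i^\top\Gamma^{-1}Y_i},$$
where each integral runs over the Gaussian coordinates of $Y_i$.

For $i\in S\cap S'$, the integral equals
$$2\pi\sqrt{\frac D{1-r^2}}\ \exp\Big(-\frac{1-r\,\alpha n\,x_ix_i'}{1-r^2}\Big).$$
For the other $2\nu n$ indices, only one diagonal $2\times2$ block of $\Gamma^{-1}$ appears. The inverse of that block has determinant $D$. If its first diagonal entry is $\gamma$, the integral equals $\sqrt{2\pi D/\gamma}\,e^{-1/(2\gamma)}\le\sqrt{2\pi D/e}$.

Multiplying, the conditional probability is
$$\lessapprox D^{|S\cup S'|/2}\exp\Big(n\Big[\frac{\nu r^2}{1-r^2}-\frac\beta2\log(1-r^2)\Big]\Big)\le D^{|S\cup S'|/2}e^{n(\beta+2\nu)r^2/2+2nr^4}.$$
By Hoeffding's inequality, $\langle x,x'\rangle\approx r$ has probability $\lessapprox e^{-n\alpha^2r^2/(2\beta)}$. Since $\alpha^2/\beta\ge\beta+2\nu$, the lemma follows. ∎

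*Proof of Theorem 5.2.* On $\mathcal T$, both $|\langle x,x'\rangle|$ and $|\langle\hat u,\hat u'\rangle|$ are at most $\|R\|+n^{-c}$. By Lemma 4.4, it suffices to bound the integral in (4.2) over $\|R\|\ge n^{-c'}$, for a small $c'>0$.

Choose $r_0=r_0(\varepsilon)\le1/2$ such that $2r^4\le\Lambda/3$ whenever $|r|\le r_0$. We split the integral into three parts.

**Case 1: $|r|>r_0$.** The rows drawn in step 3 have density at most $s^{-\mu n/2}$ relative to independent noise. So the density of $B$ given $x$ is at most $s^{-\mu n/2}e^{n\theta x^\top Bx/2-n\theta^2/4}$. The product of two such densities has $Q$-integral at most $s^{-\mu n}e^{n\theta^2r^2/2}$.

By the Chernoff bound for random signs, each of the $O(n)$ values of $r$ has probability at most $e^{-\alpha n(r^2/2+r^4/12)}$. The total exponent, divided by $n$, is at most
$$\mu\log(1/s)+2\delta-\alpha r_0^4/12,$$
which is negative for small $\delta$.

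**Case 2: $|r|\le r_0$ and $D<\delta^{20}$.** We have
$$D=(1-r^2)\operatorname{dist}^2\big(w,\operatorname{span}(x,x')\big)\operatorname{dist}^2\big(w',\operatorname{span}(x,x',w)\big).$$
So one of the two distances is at most $2\delta^5$. Under $\pi\otimes\pi$, this has probability at most $(C\delta^5)^{n/2}$. On $\mathcal T$, the product of the densities is $\lessapprox e^{2nI_0}\le(C_\varepsilon/\delta)^n$. This part is therefore exponentially small.

**Case 3: $|r|\le r_0$ and $D\ge\delta^{20}$.** Cover the possible Gram matrices by polynomially many cells of diameter $n^{-c}$. By Lemmas 5.3, 5.6 and 5.7, each cell contributes
$$\lessapprox e^{n(2r^4-\Lambda)}\ \mathbb E\,D^{-|T\cap T'|/2}.$$
We bound the last factor in two ways.

- If $\|R\|<1-\delta^{4/5}$, then $D^{-1/2}-1\le\|R\|^2/(1-\|R\|^2)\le\delta^{-4/5}\|R\|^2$. By (4.1), the expectation is at most $\exp(16\,\delta^{16/5}\|R\|^2n)$.
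- Otherwise, it is at most $D^{-\mu n/2}\le\exp(40\,\delta^2\log(1/\delta)\,n)$.

For small $\delta$, both bounds are at most $e^{n\Lambda/3}$. So the cell contributes $\lessapprox\exp(-c_\varepsilon\delta^3\|R\|^2n/3)$. For $\|R\|\ge n^{-c'}$ with $c'$ small enough, the sum over cells is at most $e^{-\sqrt n}$. ∎

## 6 From hidden labels to an exact embedding

**Definition 6.1.** Fix $\eta\in(0,1/2)$ and $\theta>0$. A random matrix $B$ is *$\eta$-admissible* if some latent variable $\omega$ determines a unit vector $x$, vectors $\hat u,v$ and a tame function $J$ with the following properties.

1. Given $\omega$, we have $B=\theta xx^\top+W$, where $W$ has law $Q(\,\cdot\mid W\hat u=v)$ reweighted by $e^J$.
2. $\|v\|=O(1)$, and all entries of $x,\hat u,v$ are $\tilde O(n^{-1/2})$.
3. Either $\hat u=v=0$, or $\hat u$ is a unit vector whose last $\eta n$ entries have squared norm at least $\eta/2$.
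4. $x$ and $\hat u$ are hidden given $B$.

**Theorem 6.2.** If $B$ is $\eta$-admissible, then $\sqrt n\,B_{[(1-\eta)n]}\preceq_{\rm sub}\mathrm{GOE}(n)$.

For $\gamma>1$, define the excess mass $\mathrm{Ex}_\gamma(P\|P')=\sup_A\,(P(A)-\gamma P'(A))$. It is jointly convex, and for $p\ge1$,
$$\begin{gathered}\mathrm{Ex}_{\gamma\gamma'}(P\|P'')\le\mathrm{Ex}_\gamma(P\|P')+\gamma\,\mathrm{Ex}_{\gamma'}(P'\|P''),\\ \mathrm{Ex}_\gamma(P\|P')\le P\big(\tfrac{dP}{dP'}>\gamma\big)\le\gamma^{1-p}\,\mathbb E_{P'}\big(\tfrac{dP}{dP'}\big)^p.\end{gathered}\tag{6.1}$$

Call $\sqrt n\,(B_{k1},\dots,B_{k,k-1},B_{kk}/\sqrt2)$ the *$k$-th row*, and let $P_k$ be its law given $B_{[k-1]}$. Under $Q$, this law would be $N_k=N(0,I_k)$.

**Lemma 6.3.** If $B$ is $\eta$-admissible and $\gamma>1$ is fixed, then $\mathbb E\,\mathrm{Ex}_\gamma(P_k\|N_k)=o(1/n)$, uniformly in $k\le(1-\eta)n$.

*Proof.* Use subscripts $1$ and $2$ for the index blocks $[k-1]$ and $\{k,\dots,n\}$. Pad vectors with zeros as needed. The event that $\|B\|$ exceeds a large constant is negligible, so we restrict to $\|B_{11}\|=O(1)$.

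We compare the row law with $N_k$ in three steps, and then combine the steps by convexity and (6.1). We treat $\hat u\ne0$. If $\hat u=0$, the same argument applies with no conditioning.

**Step 1: the row given $\omega$, without the weight.** Put $f=\hat u_2/\|\hat u_2\|$. Given $W_{11}$, the constraint $W\hat u=v$ fixes
$$W_{12}f=(v_1-W_{11}\hat u_1)/\|\hat u_2\|$$
and fixes $f^\top W_{22}f=O(1)$.

For each unit $e\perp f$ in block 2, the constraint conditions the $N(0,I/n)$ vector $(W_{12}e,\,f^\top W_{22}e)$ to have inner product $\langle e,v_2\rangle$ with the unit vector $(\hat u_1,\|\hat u_2\|)$. It leaves $e^\top W_{22}e$ independent and unconstrained.

Write the $k$-th basis vector as $f_kf+\sqrt{1-f_k^2}\,e$. Both $f_k$ and $\langle e,v_2\rangle$ are $\tilde O(n^{-1/2})$. It follows that the $k$-th row of $B$ is Gaussian, with the following parameters.

- Its covariance is within $\tilde O(n^{-1/2})$, in Frobenius norm, of $I-\hat u_1\hat u_1^\top\succeq\frac\eta2I$.
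- Its mean is within $\tilde O(n^{-1/2})$ of a vector $a_\omega$ that is a linear combination of $x_1,\hat u_1,v_1,B_{11}\hat u_1$ with coefficients $\tilde O(1)$.

Let $N_\omega=N(a_\omega,I-\hat u_1\hat u_1^\top)$. The log-likelihood ratio of the row law against $N_\omega$ is a quadratic polynomial with $L^2$ norm $\tilde O(n^{-1/2})$. By hypercontractivity, the excess mass is negligible for every fixed $\gamma>1$.

**Step 2: the weight.** Changing the row by a vector $d$ translates the conditional Gaussian law of $W$ by a matrix $M$. This is the symmetric matrix of least Frobenius norm with $M_{11}=0$, $M\hat u=0$ and $k$-th row $d$.

The row covariance is bounded below, so $\|M\|_F=O(\|d\|/\sqrt n)$. By Lagrange multipliers, $M$ is the sum of a matrix supported on block $11$, a matrix supported on row and column $k$, and a matrix $\hat uy^\top+y\hat u^\top$. Since $M_{11}=0$, the first summand has rank at most two. So $M$ has rank at most six.

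As $J$ is tame, reweighting multiplies the row density by the exponential of an $O(n^{-1/2})$-Lipschitz function. By Gaussian concentration, the excess mass is again negligible.

**Step 3: averaging over $\omega$.** Let $\bar N$ be the average of $N_\omega$ over the posterior given $B_{11}$. Let $\omega_1,\dots,\omega_p$ be independent samples from this posterior, with $p=\lceil\log^2n\rceil$. For sample $i$, put $b_i=\hat u_1/\|\hat u_2\|$ and $h_i=(I+b_ib_i^\top)a_{\omega_i}$. Then
$$\frac{dN_{\omega_i}}{dN_k}(y)=C_i\,e^{\langle h_i,y\rangle-\langle b_i,y\rangle^2/2},\qquad C_i\le\sqrt{1+\|b_i\|^2}=O(1).$$
Let $H=\sum_ih_i$, $\Gamma=(\langle b_i,b_j\rangle)_{ij}$ and $\beta=(\langle b_i,H\rangle)_i$. Gaussian integration gives
$$\int\prod_{i=1}^p\frac{dN_{\omega_i}}{dN_k}\,dN_k=\frac{\prod_iC_i}{\sqrt{\det(I+\Gamma)}}\exp\Big(\frac{\|H\|^2-\beta^\top(I+\Gamma)^{-1}\beta}2\Big).$$
This expression is always at most $\exp(\tilde O(1))$. It equals $1$ when all inner products between vectors from different samples vanish. Since $\|(I+\Gamma)^{-1}\|\le1$ and all norms are $\tilde O(1)$, it is at most $2$ when those inner products are $\approx0$.

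They are $\approx0$ outside a negligible event. To see this, regard one sample as the true $\omega$. Any vector $\phi$ built from another sample is then a randomized function of $B$. So $\langle x,\phi\rangle$, $\langle\hat u,\phi\rangle$, $\langle\hat u,B_{11}\phi\rangle$ and
$$\langle v,\phi\rangle=\langle\hat u,B\phi\rangle-\theta\langle x,\hat u\rangle\langle x,\phi\rangle$$
are all $\approx0$.

Thus $\int(d\bar N/dN_k)^p\,dN_k$ has expectation at most $3$ on the event $\|B_{11}\|=O(1)$. By (6.1), the expected excess mass is at most $3\gamma^{1-p}=o(1/n)$. ∎

*Proof of Theorem 6.2.* Fix $\gamma>1$ with $\gamma(1-\eta)<1$. For each value of $B_{[k-1]}$, redistribute the excess mass of $P_k$. This gives a probability measure $P_k'\le\gamma N_k$ at total variation distance $\mathrm{Ex}_\gamma(P_k\|N_k)$ from $P_k$.

Scan the indices of an infinite GOE matrix in order. Suppose $k-1$ indices have been accepted, and use their submatrix as $\sqrt nB_{[k-1]}$. Read the entries between the next index and the accepted ones, together with its diagonal entry divided by $\sqrt2$. This is a fresh sample $y\sim N_k$. Accept the index with probability $\gamma^{-1}\frac{dP_k'}{dN_k}(y)$.

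Whatever the past, the index is accepted with probability exactly $1/\gamma$, and an accepted row has law $P'_k$. So, with probability $1-o(1)$, at least $(1-\eta)n$ of the first $n$ indices are accepted. Couple the accepted matrix with $\sqrt nB$ row by row. By Lemma 6.3, this coupling fails with probability at most $\sum_k\mathbb E\,\mathrm{Ex}_\gamma(P_k\|N_k)=o(1)$. ∎

**Lemma 6.4.** The function $\mu^*$ is nondecreasing. Moreover, suppose that:

- $S$ is a uniform set of size $\alpha n$, and $\sqrt nB_S\sim\mathbb Z_2(\alpha n,\sigma_0)$ independently of $S$;
- for every $\eta\in(0,1/2)$, the matrix $B$ is within total variation distance $o(1)$ of an $\eta$-admissible matrix.

Then $\mu^*(\sigma)\le1-\alpha$ for all $\sigma<\sigma_0$.

*Proof.* Given an embedding in $G$, replace $G$ by $aG+\sqrt{1-a^2}\,G'$, where $G'$ is an independent GOE matrix and $a\in[0,1]$. This multiplies the embedded signal strength by $a$, which proves monotonicity.

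With high probability, the first $\lfloor(1-2\eta)\alpha n\rfloor$ elements of $S$ lie in $[(1-\eta)n]$. They carry an instance of strength $\sigma_0\sqrt{1-2\eta}+O(1/n)$, and the error term changes the law by $o(1)$. Theorem 6.2 gives
$$\mu^*\big(\sigma_0\sqrt{1-2\eta}\big)\le1-(1-2\eta)\alpha.$$
Now let $\eta\to0$. ∎

*Proof of Theorem 1.4.* Take $B$ from Algorithm 5.1 with $\mu=(1+2\varepsilon)\delta^2$. Lemma 5.4 and Theorem 5.2 give conditions 1 and 4 of Definition 6.1.

Given $x$, the laws of $\hat u$ and $v_S$ are invariant under rotations of $\mathbb R^S$ that fix $x$. Also, $v_T\sim N(0,sI/n)$. So conditions 2 and 3 hold with probability $1-o(1)$. Conditioning $\omega$ on them gives an $\eta$-admissible matrix.

By Lemma 6.4, $\mu^*(\sigma)\le(1+2\varepsilon)\delta^2$ whenever $\sigma<1+\delta$ and $\delta\le\delta_0(\varepsilon)$. This proves the upper bounds, including $\mu^*(\sigma)=0$ for $\sigma\le1$. The lower bound is Claim B.1. ∎

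## A Appendix organization

Appendix B proves the lower bounds on $\mu^*$. Appendix C gives the embedding for strong signals. Appendix D derives the consequences for node corruptions.

## B Lower bound on the deletion fraction

**Claim B.1.** For $\sigma>1$,
$$1-\mu^*(\sigma)\le\min\Big\{\frac{4\sigma^2}{(\sigma^2+1)^2},\ 2e\cdot e^{-\sigma^2/4}\Big\}.$$

*Proof.* Suppose that $A\sim\mathbb Z_2(m,\sigma)$ embeds in $G\sim\mathrm{GOE}(n)$, with $m=\alpha n$. By [FP07], $\lambda_{\max}(A)/\sqrt m\to\sigma+1/\sigma$ in probability. Interlacing then forces $\sqrt\alpha\,(\sigma+1/\sigma)\le2$, which is the first bound.

For the second, consider the unit vectors with $m$ entries $\pm m^{-1/2}$ and all other entries zero. There are at most $(2e/\alpha)^m$ of them. Because of the embedding, with high probability one of them satisfies $x^\top Gx\ge(\sigma-o(1))\sqrt m$. For a fixed $x$, this has probability at most $e^{-(\sigma^2-o(1))m/4}$. Hence $2e/\alpha\ge e^{\sigma^2/4}$. ∎

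## C Forging strong signals

For strong signals, padding with independent noise is asymptotically optimal.

**Lemma C.1.** Fix $\varepsilon>0$ and let $\alpha$ be small enough. Put $L=\log(2e(1-\alpha)/\alpha)$ and $\theta^2=4\alpha(L-\varepsilon)$. Let $x$ be as in step 1 of Algorithm 5.1, and let $B=\theta xx^\top+W$ with independent $W\sim Q$. Then $x$ is hidden given $B$.

*Proof.* We apply Lemma 4.4 with $\mathcal T=\{x^\top Bx\approx\theta\}$, on which $F\lessapprox e^{n\theta^2/4}$. Let $k=\alpha n$ and $r=\langle x,x'\rangle$. By symmetry, we may assume $r\ge0$.

Under $Q$, the sum $x^\top Bx+x'^\top Bx'$ is a centered Gaussian of variance $4(1+r^2)/n$. So each of the $O(n)$ values of $r$ contributes to (4.2) an amount
$$\lessapprox\mathbb P(r)\exp\Big(k(L-\varepsilon)\frac{2r^2}{1+r^2}\Big).$$

**Case 1: $r\le1/8$.** By (4.1), $\mathbb P(r)\le\exp\big(k[\alpha(\cosh\lambda-1)-\lambda r]\big)$ for all $\lambda\ge0$. Take $\lambda=4Lr\le L/2$. For small $\alpha$,
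$$\alpha(\cosh\lambda-1)\le8\alpha L^2e^{L/2}r^2\le Lr^2.$$
The contribution is therefore $\lessapprox e^{-kLr^2}$.

**Case 2: $r>1/8$.** The vectors $x,x'$ agree on at least $j=rk$ nonzero coordinates. With $H$ the binary entropy in nats, a union bound gives
$$\mathbb P(r)\le\binom kj^2\frac{j!}{(2(n-k))^j}\lessapprox e^{k(2H(r)-rL)}.$$
The total exponent, divided by $k$, is at most
$$2H(r)-L\,\frac{r(1-r)^2}{1+r^2}-\frac{2\varepsilon r^2}{1+r^2}.$$
In a neighborhood of $r=1$ depending only on $\varepsilon$, the last term outweighs the first. On the rest of $[1/8,1]$, the middle term does so once $L$ is large. The contribution is exponentially small.

Together, the two cases give (4.2). ∎

*Proof of Theorem 1.5.* The matrix in Lemma C.1 is $\eta$-admissible for every $\eta$, with $\hat u=v=0$ and $J=0$. By Lemma 6.4, $1-\mu^*(\sigma)\ge\alpha$ whenever $\alpha$ is small and
$$\sigma^2/4<\log(2e(1-\alpha)/\alpha)-\varepsilon.$$
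Since $\varepsilon$ is arbitrary, this matches Claim B.1. ∎

## D Consequences for node corruptions

*Proof of Corollary 1.6.* The untouched block has law $\mathbb Z_2((1-\mu)n,1+\delta')$, where $1+\delta'=(1+\delta)\sqrt{1-\mu}$. In particular, $\delta'=\delta-O(\delta^2)$.

**Part 1.** For small $\delta$, Theorem 1.4 embeds this block in $G\sim\mathrm{GOE}(n)$. Apply a uniform permutation to the indices of $G$. The position $S$ of the block is then uniform and independent of its entries, as in the corruption model.

The adversary samples $G$ conditionally on $S$ and the untouched block, and copies the remaining rows and columns from $G$. The result equals $G$ with probability $1-o(1)$.

If instead $\mu=(1-\varepsilon)\delta^2$, the untouched block has top eigenvalue $(2+\varepsilon\delta^2+O(\delta^3))\sqrt n$. By interlacing, the top eigenvalue distinguishes every completion of this block from GOE.

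**Part 2.** For small $\delta$, we have $(1+\varepsilon/2)\delta'^2\le\mu\le4\delta'^2$. The adversary rescales the matrix by $n^{-1/2}$ and runs steps 2–4 of Algorithm 5.1 with parameters $\delta'$ and $\varepsilon/4$.

By Theorem 5.2, every estimator $\hat x\in\{\pm1\}^n$ has overlap $o(n)$ with $x^*$ on $S$, outside a negligible event. The labels on $T$ are independent of $S$ and of the output, so they contribute $O(\sqrt n)$ in $L^2$. Hence $\mathbb E\langle\hat x,x^*\rangle^2=o(n^2)$. ∎
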